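# Local Stability of Axon Length Regulation by PDE Backstepping: A Short Proof with a Corrected Gain Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demir, Koga and Krstic designed a backstepping controller for axon growth and stated that it makes their linearized error system, a PDE-ODE system with a moving boundary, locally exponentially stable in the $H^1$-norm. We give a short, self-contained proof. Dividing the target state by a positive stationary solution removes the advection, degradation and Robin terms together. Stability then follows from a two-term Lyapunov function and one integration by parts. The proof covers every gain $\gamma\ge0$, where the original theorem requires $\gamma\ge a/D$. One sign in the published gain kernel has to be corrected: we show that with the printed sign the statement fails for some admissible parameters.

## I. Introduction

An axon lengthens when tubulin, produced in the soma, reaches the growth cone and is assembled into microtubules. Diehl et al. [2] describe this process by a parabolic PDE on an interval whose length obeys an ODE. Regulating the length through the tubulin flux in the soma is therefore a boundary control problem on a moving domain.

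Backstepping was developed for diffusion equations coupled with ODEs in [3], [4], and for the Stefan problem in [5]. Demir, Koga and Krstic [1] applied it to the axon model. Their Theorem 1 asserts local exponential stability in $H^1$ for the reference error system linearized in the ODE state. The proof uses a four-term Lyapunov function with two tuned weights and three inequalities of Poincaré and Agmon type. It also needs provisional bounds on the axon's length and speed, two lemmas that recover these bounds, and a second set of kernel equations for the inverse transformation.

The same scheme is used for output feedback in [6]. A different target boundary condition gives $L^2$ estimates in [7] and, for the Stefan problem, in [8], but it changes the controller. A journal treatment of the axon problem is [9], whose text we have not been able to compare.

In this paper we keep the transformation of [1] and replace the stability analysis. We divide the target state by a positive solution of the stationary equation that satisfies the Robin condition. The quotient obeys a forced diffusion equation with zero flux at the soma, so a single pointwise bound controls its energy and all boundary terms. No separate $L^2$ energy estimate or inverse kernel is needed, and the forcing is never differentiated. The argument works for all $\gamma\ge0$, with one sign of the kernel corrected as explained in Section III-A.

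The ingredients have precedents. Division by a positive solution is the classical Jacobi, or ground-state, substitution; see [10] for its use in maximum principles. The closest use we know in moving boundary control is by Koga et al. [11], where an exponential factor removes advection and the Robin term for a gain matched to the advection speed. The quadratic form of a Sturm–Liouville operator serves as an $H^1$ Lyapunov function on fixed intervals in [12], [13]. Our contribution is the resulting short proof, together with the correction.

Section II states the system, and Section III gives the controller and verifies the target system. Section IV proves the theorem. Section V, which that proof does not use, shows that solutions exist and that the correction is necessary. Section VI concludes.

## II. Modeling of Axon Growth

Let $l_{\rm s}$ be the desired length. Let $u$ and $z_1$ be the deviations of the tubulin concentration from its steady state in the axon and in the cone. Put $z_2=l-l_{\rm s}$ and $X=[z_1\ \ z_2]^\top$. The plant of [1, (15)–(18)] is

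$$u_t=Lu:=Du_{xx}-au_x-gu,\qquad 0<x<l(t),\tag{1}$$

$$u_x(0,t)=U(t),\qquad u(l(t),t)=C^\top X(t),\tag{2}$$

$$\dot X=AX+Bu_x(l(t),t),\tag{3}$$

where

$$A=\begin{bmatrix}\tilde a&0\\ r_{\rm g}&0\end{bmatrix},\qquad B=\begin{bmatrix}-\beta\\0\end{bmatrix},\qquad C=\begin{bmatrix}1\\ C_2\end{bmatrix}.$$

Throughout, $D,r_{\rm g},\beta,l_{\rm s}>0$ and $g\ge0$, while $a,\tilde a,C_2$ are arbitrary real numbers. In the biological model $C_2=-(a-gl_{\rm c})c_\infty/D$, where $l_{\rm c},c_\infty>0$ are constants of the growth cone. The system is nonlinear because its domain moves:

$$l=l_{\rm s}+z_2,\qquad \dot l=r_{\rm g}z_1 .$$

Solutions are understood in the usual strong sense. That is, $X$ is absolutely continuous, $l>0$, and on each compact time interval $[0,\tau]$ the function $(y,t)\mapsto u(l(t)y,t)$ lies in

$$S_\tau=H^1(0,\tau;L^2(0,1))\cap L^2(0,\tau;H^2(0,1))\subset C([0,\tau];H^1(0,1)).$$

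We write $\|\cdot\|$ for the spatial $L^2$-norm and usually omit the argument $t$.

## III. Control Design

### A. Gain kernel and control law

As in [1], take $K=[k_1\ \ k_2]^\top$ with

$$k_1>\tilde a/\beta,\qquad k_2>0.\tag{4}$$

Then $A_K=A+BK^\top$ has negative trace and positive determinant, so it is Hurwitz. Define

$$\phi(x)^\top=\begin{bmatrix}C^\top&K^\top-\frac1DC^\top BC^\top\end{bmatrix}e^{N_1x}\begin{bmatrix}I\\0\end{bmatrix},\qquad
N_1=\begin{bmatrix}0&\frac1D\left(gI+A+\frac aDBC^\top\right)\\ I&\frac1D\left(aI-BC^\top\right)\end{bmatrix}.\tag{5}$$

With $p(x)=\phi'(-x)^\top-\gamma\phi(-x)^\top$, the control law is

$$U=\Big(\gamma-\frac\beta D\Big)u(0)-\frac1D\int_0^lp(x)Bu(x)\,dx+p(l)X.\tag{6}$$

Set $k=-\phi^\top B/D$ and $f=\phi'-kC$. Then (5) gives

$$\phi(0)=C,\quad k(0)=\frac\beta D,\quad f(0)=K,\quad (L\phi)^\top=\phi^\top A+(Dk'-ak)C^\top.\tag{7}$$

**Remark (the sign).** The lower right block of $N_1$ is printed in [1, (37)] as $(aI+BC^\top)/D$. This comes from a sign slip in the term $Dk_y$ of [1, (31)]. The sign in (5) is the one that produces the intended target system. Proposition 2 shows that the theorem is false in general with the printed sign.

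### B. Backstepping transformation and target system

The transformation of [1] is

$$w=(I-T)u-\phi(x-l)^\top X,\qquad (Tu)(x)=\int_x^lk(x-y)u(y)\,dy.\tag{8}$$

Let $\mu=\max_{[-l,0]}|k|$. The kernel of $T^n$ is bounded by $\mu^n(y-x)^{n-1}/(n-1)!$, so $\|T^n\|\le(\mu l)^n/n!$. Hence $I-T$ is invertible on $L^2(0,l)$, and

$$\|(I-T)^{\pm1}\|\le e^{\mu l}.\tag{9}$$

Since $T$ gains one spatial derivative and depends smoothly on $l$, the functions $u$ and $w$ have the same regularity.

**Lemma 1.** *The pair $(u,X)$ solves (1)–(3) with the control (5), (6) if and only if*

$$w_t=Lw+\dot l\,f(x-l)^\top X,\qquad w_x(0)=\gamma w(0),\qquad w(l)=0,\qquad \dot X=A_KX+Bw_x(l).\tag{10}$$

*Proof.* When no argument is shown, $k,\phi,f$ are evaluated at $x-l$. Writing $Tu=\int_{x-l}^0k(s)u(x-s)\,ds$, we see that

$$(Tu)_x=Tu_x-k\,u(l),\qquad (Tu)_t=Tu_t+\dot l\,k\,u(l).\tag{11}$$

Since $w(l)=u(l)-C^\top X$, the two conditions at $x=l$ are equivalent. Under them,

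$$w_x=(I-T)u_x-f^\top X.\tag{12}$$

Thus $w_x(l)=u_x(l)-K^\top X$, and the two ODEs are equivalent. Using the ODE and (11) again, we obtain

$$\begin{aligned}w_t-Lw={}&(I-T)(u_t-Lu)+\dot l\,f^\top X-(Dk+\phi^\top B)\,u_x(l)\\&+\big[(L\phi)^\top-\phi^\top A-(Dk'-ak)C^\top\big]X.\end{aligned}\tag{13}$$

The last two terms vanish by the definition of $k$ and by (7). By (9), the two PDEs are equivalent. Finally, differentiating the integral in (8) as it stands gives

$$w_x(0)-\gamma w(0)=u_x(0)-(\gamma-k(0))u(0)-\int_0^l(k'-\gamma k)(-y)\,u(y)\,dy-p(l)X.$$

The right side is $u_x(0)-U$, because $(k'-\gamma k)(-y)=-p(y)B/D$. ∎

## IV. Proof of Main Result

The size of the state is measured by

$$Z(t)=\|u(\cdot,t)\|^2+\|u_x(\cdot,t)\|^2+|X(t)|^2 .$$

**Theorem 1.** *Consider the plant (1)–(3) under the control (5), (6), with gains (4) and any $\gamma\ge0$. There are constants $\bar M,c,\kappa>0$ such that every solution with $Z(0)<\bar M$ satisfies*

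$$Z(t)\le c\,Z(0)\,e^{-\kappa t}\tag{14}$$

*for all $t\ge0$ at which it is defined.*

In [1], solutions are tacitly assumed to exist for all $t\ge0$. Proposition 1 below shows that they do when $Z(0)<\bar M$.

### A. Basic idea: reduction to pure diffusion

Let $\eta$ solve the linear ODE

$$L\eta=0,\qquad \eta(0)=1,\qquad \eta'(0)=\gamma .$$

The equation reads $(e^{-ax/D}\eta')'=\frac gDe^{-ax/D}\eta$, so $\eta'\ge0$ as long as $\eta>0$. Hence $\eta\ge1$ on $[0,\infty)$. Define

$$v=\frac w\eta,\qquad \sigma=e^{-ax/D}\eta^2,\qquad \Lambda v=\frac{(\sigma v_x)_x}{\sigma}.$$

The product rule gives $L(\eta v)=D\eta v_{xx}+(2D\eta'-a\eta)v_x=D\eta\,\Lambda v$. Therefore (10) becomes

$$v_t=D\Lambda v+h,\qquad v_x(0)=0,\qquad v(l)=0,\qquad \dot X=A_KX+B\eta(l)v_x(l),\tag{15}$$

where $h=\dot l\,f(x-l)^\top X/\eta$. We work with the energy and the dissipation of this equation,

$$E=\int_0^l\sigma v_x^2\,dx,\qquad R^2=\int_0^l\sigma(\Lambda v)^2\,dx .$$

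### B. Useful inequalities

In this subsection and the next, suppose that $|X|\le l_{\rm s}/2$, so that $l\in[l_{\rm s}/2,\,3l_{\rm s}/2]$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds with constants that depend only on the plant and the gains. On the intervals concerned, $k,\phi,f,\eta,\eta',1/\eta,\sigma,1/\sigma$ are bounded. In particular, $|\dot l|\lesssim|X|$ and $|h|\lesssim|X|^2$.

Since $v_x(0)=0$, we have $\sigma v_x=\int_0^x\sigma\Lambda v$. The Cauchy–Schwarz inequality gives

$$\max_{[0,l]}|v_x|\lesssim R,\qquad\text{and hence}\qquad E\lesssim R^2.\tag{16}$$

Since $v(l)=0$, we also have $\|v\|\le l\|v_x\|$. Together with (8), (9), (12) and $w=\eta v$, this gives

$$Z\asymp\|w\|^2+\|w_x\|^2+|X|^2\asymp E+|X|^2.\tag{17}$$

### C. Proof of Lyapunov stability

Differentiating $v(l(t),t)=0$ gives $v_t(l)=-\dot l\,v_x(l)$. One integration by parts then yields

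$$\dot E=\dot l\,\sigma(l)v_x(l)^2+2\int_0^l\sigma v_xv_{xt}\,dx=-\dot l\,\sigma(l)v_x(l)^2-2\int_0^l\sigma\,(\Lambda v)\,v_t\,dx.\tag{18}$$

This computation uses only the boundary conditions. If $v_{xt}$ is not available, apply it to the partial sums of $v(ly,t)$ in the basis $\cos((n+\frac12)\pi y)$. These converge in $S_\tau$, so the equality of the outer terms, integrated in time, passes to the limit.

Substitute $v_t=D\Lambda v+h$. By (16) and the bounds on $\dot l$ and $h$,

$$\dot E+2DR^2\lesssim|X|R^2+|X|^2R\lesssim|X|\,(R^2+|X|^2).\tag{19}$$

Let $P>0$ solve $A_K^\top P+PA_K=-2I$. By (16) again, there is $c_1>0$ such that

$$\frac d{dt}X^\top PX=-2|X|^2+2X^\top PB\,\eta(l)v_x(l)\le-|X|^2+c_1R^2.\tag{20}$$

Now take

$$V=X^\top PX+\frac{c_1+1}{2D}\,E .$$

Combining (19) and (20) gives, for some $c_2>0$,

$$\dot V\le-(1-c_2|X|)\,(R^2+|X|^2).$$

By (16), $V\lesssim R^2+|X|^2$. Hence there is $\kappa>0$ such that

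$$\dot V\le-\kappa V\quad\text{at almost every time with}\quad |X|\le\delta:=\min\Big\{\frac{l_{\rm s}}2,\frac1{2c_2}\Big\}.\tag{21}$$

### D. Guaranteeing the condition for all time

By (17), $V\asymp Z$. So (21) gives (14), with a fixed $c\ge1$, on every interval $[0,t]$ on which $|X|\le\delta$.

Put $\bar M=\delta^2/c$ and let $Z(0)<\bar M$. Then $|X(0)|<\delta$. At a first time $t$ with $|X(t)|=\delta$, we would have

$$\delta^2\le Z(t)\le cZ(0)<\delta^2 .$$

Thus no such time exists, and Theorem 1 is proved. ∎

## V. Existence of Solutions and the Sign of the Kernel

### A. Existence for all time

**Proposition 1.** *Under the assumptions of Theorem 1, let $u(\cdot,0)\in H^1(0,l(0))$ satisfy $u(l(0),0)=C^\top X(0)$, and let $Z(0)<\bar M$. Then the closed-loop system has a unique solution on $[0,\infty)$.*

*Proof.* By Lemma 1, it suffices to solve (15). In the variables $y=x/l$ and $s=\int_0^tl^{-2}$, that system takes the form

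$$v_s=Dv_{yy}+G,\qquad v_y(0)=v(1)=0,\qquad X_s=l^2A_KX+l\,\eta(l)Bv_y(1).$$

Here $G=b(y,X)v_y+d(y,X)$, and $b,d$ are smooth for $|X|<l_{\rm s}$. For a prescribed $G\in L^2((0,1)\times(0,\tau))$, the cosine expansion solves the heat equation in $S_\tau$, with

$$\|v_y(s)\|^2+D\int_0^s\|v_{yy}\|^2\le\|v_y(\cdot,0)\|^2+\frac1D\int_0^s\|G\|^2 .$$

Consider the pairs $(v,X)$ that satisfy the boundary conditions, $|X|\le3l_{\rm s}/4$, and

$$\sup_{s\le\tau}\big(\|v_y\|+|X|\big)+\Big(\int_0^\tau\|v_{yy}\|^2\Big)^{1/2}\le N .$$

Insert such a pair into $G$ and into the right side of the ODE, and solve with the given initial data. With respect to the displayed norm, $G$ is bounded and Lipschitz with values in $L^\infty(0,\tau;L^2)$. The right side of the ODE is bounded and Lipschitz with values in $L^2(0,\tau)$, because $|v_y(1)|\le\|v_{yy}\|$. Integration in time gains a factor $\sqrt\tau$ in both cases.

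For $N$ large and then $\tau$ small, the map is therefore a contraction of this set into itself. This gives local existence and uniqueness, with one $\tau$ for all data satisfying $Z\le l_{\rm s}^2/4$. Section IV-D keeps the solution in that range, so the construction can be repeated indefinitely. ∎

### B. Necessity of the correction

The constants in [1, Table I] satisfy $a>gl_{\rm c}$, that is, $C_2<0$.

**Proposition 2.** *Replace the lower right block of $N_1$ by $(aI+BC^\top)/D$. Let $C_2<0$, $\gamma\ge0$ and $k_1>\max\{0,\tilde a/\beta\}$. For every sufficiently small $l_{\rm s}>0$, there is $k_2>0$ for which the conclusion of Theorem 1 fails.*

*Proof.* The values $\phi(0)$ and $\phi'(0)$ are unchanged, but the square bracket in (13) now equals $-2Dk'C^\top$. Hence (15) holds with the additional term $-2Dk'(x-l)C^\top X/\eta$ in $h$. The equivalence (17) and the local existence argument remain valid. Set

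$$J=\frac{\eta(l_{\rm s})}{\sigma(l_{\rm s})}\int_0^{l_{\rm s}}\frac{\sigma(x)}{\eta(x)}\,k'(x-l_{\rm s})\,dx,\qquad
m=\frac{\eta(l)}{\sigma(l)}\int_0^l\sigma v\,dx+\frac D\beta z_1+\theta z_2,$$

where $\theta=D(2J+k_1-\tilde a/\beta)/r_{\rm g}$. When $m$ is differentiated, the terms in $v_x(l)$ cancel, and so do the terms linear in $z_1$. For $|X|\le l_{\rm s}/2$ this leaves

$$\dot m=-D(k_2+2C_2J)\,z_2+O(Z).$$

The number $J$ depends continuously on $k_2$. As $l_{\rm s}\to0$,

$$\frac J{l_{\rm s}}\to k'(0)=\frac\beta D\Big(k_1+\frac\beta D\Big)>0,$$

uniformly for $k_2\in[0,1]$. For small $l_{\rm s}$, the quantity $k_2+2C_2J$ is thus negative at $k_2=0$ and positive at $k_2=1$. Choose $k_2\in(0,1)$ at which it vanishes. Then $|\dot m|\lesssim Z$.

Suppose that (14) held for all small data. The corresponding solutions would be global, as in Proposition 1, and would satisfy $m(t)\to0$. Therefore

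$$|m(0)|\lesssim\int_0^\infty Z\,dt\lesssim Z(0).$$

However, the data $v(\cdot,0)=0$ and $X(0)=[\zeta\ \ 0]^\top$ give $m(0)=D\zeta/\beta$ and $Z(0)\lesssim\zeta^2$. Letting $\zeta\to0$ gives a contradiction. ∎

## VI. Conclusion

With one sign of the gain kernel corrected, the local $H^1$ stability theorem of [1] holds for every $\gamma\ge0$. After division by the stationary solution $\eta$, its proof rests on the pointwise bound (16) and the energy identity (18). As in [1], the result concerns the error system (1)–(3), in which the domain moves but the algebraic nonlinearities of the biological model have been linearized.
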